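# Limits of Identifying Unknown Nonstationarity: A Threshold at Four History-Dependent Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal representation learning can do without domain labels if the hidden regimes are identifiable from the observations. Song et al. (NeurIPS 2023) state that they are, provided that the latent transitions are Gaussian and the mixing is analytic and volume-preserving. They leave open how far the condition on the mixing can be relaxed. We first show that their statement needs a further hypothesis: volume preservation does not determine even the frequencies of two regimes. We then consider positive, invertible transition matrices and arbitrary analytic mixing, and find a sharp threshold. If at most three latent variances per regime depend on the past, the regimes are identifiable in every dimension. With four, they are not. More strongly, for any finite list of positive transition matrices, of any sizes, we construct one observed process that has a Gaussian switching representation with each matrix on the list. In particular, persistent and well-separated regimes can be observationally equivalent to a single regime.

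## 1 Introduction

Latent variables cannot in general be recovered from a nonlinear mixture [2]. Changes of distribution make recovery possible, but the standard results require a label for the regime behind each observation [3, 4]. Hälvä and Hyvärinen [5] removed this requirement for sources that are independent over time given the regimes. Their argument uses the fact that a hidden Markov model with an invertible transition matrix and linearly independent emissions is identifiable nonparametrically [6]. It therefore needs no restriction on the mixing function.

Song et al. [1] allow time-delayed causal relations among the sources. Their theory first identifies the regimes and then uses them to identify the latent variables. The first stage, Theorem 1 of their revised paper, assumes Gaussian transitions and analytic, volume-preserving mixing. It places no condition on the transition matrix, and their appendix leaves weaker conditions on the mixing to future work. Comparing the two results suggests a question:

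> ***When Gaussian latent variables have time-delayed causal relations, can a condition on the transition matrix replace the restriction on the mixing function?***

The answer depends on the number of conditional variances that respond to the past. This number is relevant to [1], whose Appendix A.3 uses history-dependent variances to reconcile Gaussianity with sufficient variability. Our contributions are as follows.

- **Volume preservation is insufficient.** We construct two Gaussian mixtures with different weights that are related by an analytic, volume-preserving diffeomorphism. This refutes Theorem 1 of [1] as stated (Theorem 1).
- **Up to three variances, invertibility is sufficient.** With positive, invertible transition matrices, the regimes and their number are identifiable under arbitrary analytic mixing. No separation or nondegeneracy of the dynamics is needed (Theorem 2).
- **The number three is optimal.** With four variances, every positive two-state chain can be confused with a single regime. With more, any positive transition matrices can be confused with one another (Theorem 3).

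## 2 Problem Formulation

### 2.1 Time Series Generative Model

We use the first-order model of [1]. Regimes $c_t\in\{1,\dots,C\}$ follow a Markov chain with transition matrix $A$. The latent variables $z_t\in\mathbb R^n$ and observations $x_t\in\mathbb R^n$ satisfy

$$
z_{kt}=m_k(z_{t-1},c_t)+\sigma_k(z_{t-1},c_t)\,\epsilon_{kt},\qquad x_t=g(z_t).\tag{1}
$$

The noises are independent standard Gaussians, and the functions $m_k(\cdot,c)$ and $\sigma_k(\cdot,c)>0$ are real analytic. The map $g$ is an analytic diffeomorphism of $\mathbb R^n$. It is *volume-preserving* if $|\det J_g|\equiv1$.

Write $K_c(z',z)$ for the latent transition density of regime $c$, and $Q_c(x',x)$ for the corresponding density in observation space. Different regimes are required to have different kernels, and $z_1$ is required to have a density. A *model* always means a model of this kind. A matrix is *positive* if all its entries are.

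### 2.2 Identifiability of Regimes and History-Dependent Variances

**Definition 1.** Two models are *observationally equivalent* if they give the same law to $(x_t)_{t\ge1}$. They *have the same regimes* if $C=\hat C$ and, after relabeling, $A=\hat A$, $Q_c=\hat Q_c$ for all $c$, and the laws of $(c_1,x_1)$ agree.

**Definition 2.** The *number of history-dependent variances* of a model is

$$
r=\max_c\ \#\{k:\ \sigma_k(\cdot,c)\text{ is not constant}\}.
$$

Thus $r\le n$. Additive Gaussian noise gives $r=0$, even if its variance changes with the regime.

## 3 Identifiability Theory

We treat the regimes first and the latent variables second. Section 4 gives the main construction, and Appendix A contains the remaining proofs.

### 3.1 Identifiability of Nonstationary Hidden States

Theorem 1 of [1] asserts that the regime probabilities and kernels are identifiable among volume-preserving models. Its proof infers from $|\det J_g|=1$ that $Q_c(x',\cdot)$ is Gaussian, and then applies [7]. The shear $g(z)=(z_1,z_2+z_1^2)$ shows that this inference fails. Later work reads the theorem as assuming Gaussianity of the observations [8, 9]. Without that extra assumption, the conclusion also fails.

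**Theorem 1 (volume preservation does not identify the chain).** *For any distinct $p,q\in(0,1)$ there are observationally equivalent, volume-preserving models with $n=8$, $r=0$, distinct Gaussian initial laws, and*

$$
A=\begin{pmatrix}p&1-p\\p&1-p\end{pmatrix},\qquad \hat A=\begin{pmatrix}q&1-q\\q&1-q\end{pmatrix}.
$$

*If $q=1/2$, one can take $n=4$.*

One can adjoin any independent volume-preserving model to obtain counterexamples with temporal dependence. All these transition matrices are singular, so it is natural to require invertibility. This removes the need for volume preservation when $r\le 3$.

**Theorem 2 (identifiability with at most three variances).** *Suppose two models are observationally equivalent and each satisfies:*

1. *the transition matrix is positive and invertible;*
2. *$r\le3$.*

*Then they have the same regimes.*

The second condition holds automatically when $n\le3$, and for additive Gaussian noise in every dimension. Our main result shows that it cannot be relaxed.

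**Theorem 3 (arbitrary transition matrices are indistinguishable).** *Let $A^{(1)},\dots,A^{(N)}$ be positive stochastic matrices of sizes $C_1,\dots,C_N$, and put $r_0=4\sum_i(C_i-1)$. In every dimension $n\ge\max(r_0,1)$ there are $N$ observationally equivalent models with $r\le r_0$, the $i$-th having transition matrix $A^{(i)}$. They can be chosen to have distinct Gaussian initial laws, or to be stationary and ergodic.*

Take $A^{(1)}=(1)$ and let $A^{(2)}$ be any positive, invertible $2\times2$ stochastic matrix, for example one with diagonal entries $0.99$. Both models satisfy condition 1 of Theorem 2, and $n=r=4$. Hence the threshold is exact.

Theorem 3 is also a statistical lower bound. Every estimator has the same distribution under all $N$ models. For any loss and any trajectory length, the minimax risk of estimating the transition matrix on this list equals the minimax risk with no data.

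### 3.2 Identifiability of Latent Causal Processes

Once the regimes are identified, the standard argument of [3, 4] applies. The span condition below plays the role of sufficient variability in [1].

**Corollary 1.** *In the setting of Theorem 2, suppose the constants and the functions*

$$
z\mapsto\log K_c(z',z)-\log K_d(z'',z),
$$

*over all $c,d,z',z''$, span $\{1,z_k,z_k^2:k\le n\}$. Then $\hat g^{-1}\circ g$ is a permutation followed by a component-wise affine map.*

Volume preservation cannot replace invertibility in this corollary. Appendix A.4 proves this, and shows that the examples above also entangle the latent variables.

## 4 Construction: Switching Models That Look Like One Regime

Fix a positive $C\times C$ stochastic matrix $A$ with $C\ge2$, and a number $0<\beta<\min_{c,d}A_{cd}$. We build a model on $\mathbb R^{4(C-1)}$ with transition matrix $A$ that is observationally equivalent to a one-regime model.

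### 4.1 Model Architecture

The construction has three components: Gaussian blocks, a mixing function, and a feedback rule for the variances.

**Gaussian blocks.** Divide the coordinates into $C-1$ blocks of four. Within a block, put $u_1=(z_1^2+z_2^2)/2$, $u_2=(z_3^2+z_4^2)/2$ and $\tau=u_1+u_2$. Define

$$
F_0=e^{-u_2},\qquad F_1=\beta e^{-\beta u_2},\qquad F_2=(1-\beta)e^{-\beta u_1-u_2}.
$$

For fixed $\tau$, their integrals over $0\le u_2\le\tau$ are respectively

$$
1-e^{-\tau},\qquad 1-e^{-\beta\tau},\qquad e^{-\beta\tau}-e^{-\tau}.\tag{2}
$$

So $F_0$ and $F_1+F_2$ have the same average on every such segment.

For $\theta>0$, each $F_ie^{-\theta\tau}$ is a multiple of a centered Gaussian density with diagonal covariance. The precisions on the two coordinate pairs are $(\theta,\theta+1)$, $(\theta,\theta+\beta)$ and $(\theta+\beta,\theta+1)$ for $i=0,1,2$. The three masses, divided by $(2\pi)^2$, are the terms of

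$$
\frac1{\theta(\theta+1)}=\frac{\beta}{\theta(\theta+\beta)}+\frac{1-\beta}{(\theta+\beta)(\theta+1)}.\tag{3}
$$

The share of $F_1$ is $s(\theta)=\beta(\theta+1)/(\theta+\beta)$, which maps $(0,\infty)$ bijectively onto $(\beta,1)$.

Let a superscript denote the block, and set

$$
V_c=\prod_{j<c}F_2^{(j)}\cdot F_1^{(c)}\cdot\prod_{j>c}F_0^{(j)}\quad(c<C),\qquad V_C=\prod_{j}F_2^{(j)},
$$

$$
S=\sum_cV_c,\qquad S_0=\prod_jF_0^{(j)}.
$$

No two of the $V_c$ are proportional.

**Mixing function.** We use the following version of Moser's method [14], proved in Appendix A.1. For $z\in\mathbb R^{2m}$, write $u_i(z)=(z_{2i-1}^2+z_{2i}^2)/2$.

**Lemma 1 (transport along spheres).** *Let $\mu_0,\mu_1$ be positive analytic functions of $(u,\zeta)\in\mathbb R^m\times\mathbb R^l$. Suppose they have the same average over $\{u\ge0:\sum_iu_i=\tau\}$ for every $\tau>0$ and every $\zeta$. Then some analytic diffeomorphism of $\mathbb R^{2m}\times\mathbb R^l$ preserves $|z|$ and $\zeta$ and pushes $\mu_0(u(z),\zeta)\,dz\,d\zeta$ to $\mu_1(u(z),\zeta)\,dz\,d\zeta$.*

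For $0\le k\le C-1$, let

$$
S_k=\sum_{c\le k}V_c+\prod_{j\le k}F_2^{(j)}\prod_{j>k}F_0^{(j)}.
$$

Then $S_{C-1}=S$. The difference $S_k-S_{k-1}$ equals $(F_1+F_2-F_0)^{(k)}$ times a function of the other blocks. By (2), Lemma 1 applies to this pair in block $k$. Composing the resulting maps gives an analytic diffeomorphism $g$ such that

$$
g\text{ pushes }S(z)\,dz\text{ to }S_0(x)\,dx,\qquad \tau_j\circ g=\tau_j\quad\text{for every block }j.\tag{4}
$$

**Feedback rule.** Define the probability row vectors

$$
\alpha(z)=\big(V_1(z),\dots,V_C(z)\big)/S(z),\qquad p(z)=\alpha(z)A.
$$

For $j<C$, put

$$
s_j=\frac{p_j}{p_j+\dots+p_C},\qquad \theta_j=\frac{\beta(1-s_j)}{s_j-\beta}.
$$

Both $s_j$ and $1-s_j$ are at least $\min A_{cd}>\beta$. Hence $\theta_j$ is analytic, takes values in a compact subset of $(0,\infty)$, and satisfies $s(\theta_j)=s_j$.

Let $Z(z')=\int S_0(z)e^{-\theta(z')\cdot\tau(z)}dz$. Applying (3) in each block, with $s_C=1$, gives

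$$
\int V_c(z)e^{-\theta(z')\cdot\tau(z)}dz=Z(z')\,s_c(z')\prod_{j<c}\big(1-s_j(z')\big)=Z(z')\,p_c(z').
$$

Therefore

$$
K_c(z',z)=\frac{V_c(z)\,e^{-\theta(z')\cdot\tau(z)}}{Z(z')\,p_c(z')}
$$

are distinct Gaussian kernels of the form (1).

### 4.2 Observational Equivalence

*Proof of Theorem 3.* Define the Markov kernel $P(z',z)=S(z)e^{-\theta(z')\cdot\tau(z)}/Z(z')$. By construction,

$$
\big(\alpha(z')A\big)_c\,K_c(z',z)=P(z',z)\,\alpha_c(z).\tag{5}
$$

This is an intertwining relation in the sense of Rogers and Pitman [13], and we use their induction.

Start with $c_1\sim p(0)$ and $z_1\sim K_{c_1}(0,\cdot)$. By (5), the law of $c_1$ given $z_1$ is $\alpha(z_1)$. Suppose the law of $c_t$ given $z_1,\dots,z_t$ is $\alpha(z_t)$. The conditional density of $(c_{t+1},z_{t+1})$ is then the left side of (5), with $z'=z_t$. The right side shows that $z_{t+1}$ has conditional density $P(z_t,\cdot)$, and that the induction hypothesis holds at time $t+1$.

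Thus $(z_t)$ is a Markov chain with kernel $P$. By (4), $x_t=g(z_t)$ is a Markov chain with kernel

$$
\hat K(x',x)\ \propto\ S_0(x)\,e^{-\theta(g^{-1}(x'))\cdot\tau(x)}.
$$

This is a centered Gaussian kernel with analytic precisions $(\theta_j,\theta_j,\theta_j+1,\theta_j+1)$ on block $j$. The law of $x_1$ is Gaussian for the same reason. So $(x_t)$ is also generated by a one-regime model with identity mixing.

Since $\theta$ ranges in a compact set, $P(z',\cdot)$ is bounded below by a fixed positive function. By Doeblin's theorem, $P$ is uniformly ergodic, with a stationary law $\nu$. Starting instead from $\nu(dz)\alpha_c(z)$ gives the stationary, ergodic version.

Finally, given $A^{(1)},\dots,A^{(N)}$, run one independent copy of the construction for each matrix with $C_i\ge2$. Concatenate the observations and pad with independent standard Gaussians. The $i$-th model uses the switching description of the $i$-th copy and the one-regime description of all the others. ∎

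**The regimes can be well separated.** Append a coordinate $\xi$ with law $\mathcal N(Mc,1)$ in regime $c$, and include its density in $V_c$ when defining $\alpha$. With $\Phi$ the standard normal distribution function, extend $g$ by

$$
\xi\mapsto\Phi^{-1}\Big(\sum_c \frac{V_c(z)}{S(z)}\,\Phi(\xi-Mc)\Big).
$$

Then (4) holds with an extra standard Gaussian factor in $S_0$, and the proof is unchanged. The regime can now be read from one latent frame with error probability at most $2\Phi(-M/2)$. The observations still follow a one-regime model.

## 5 Related Work

**Identifiability of switching models.** Balsells-Rodas et al. identify Gaussian switching models observed directly or through piecewise affine maps [7, 8]. Hulsman et al. [10] treat exponential families in observation space. The closest positive result is [9], which allows general invertible mixing and recurrent switching. It assumes constant variances within each regime, sticky switching, two separation conditions and a nondegenerate mean function. For Markov switching and analytic mixing, Theorem 2 identifies the regimes without the last three conditions and allows three history-dependent variances.

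**Nonparametric hidden Markov models.** Extensions of [6] to dependent observations need further rank conditions [11, 12]. In our construction, earlier frames say nothing about the current regime once the current frame is known. Theorem 3 shows that neither Gaussianity nor an invertible transition matrix prevents the resulting ambiguity.

**Nonidentifiability and techniques.** Measure-preserving maps are a classical source of ambiguity in nonlinear ICA [2], including in the volume-preserving case [15]. Those constructions keep the latent law fixed, whereas Theorem 1 changes the mixture weights. Its proof is related to the isochore Morse lemma [16]. Identities such as (3) are familiar from the nonuniqueness of phase-type representations [17]. The proof of Theorem 2 combines the invariant-subspace approach to equivalent hidden Markov models [18] with Ax's theorem [19].

## 6 Conclusion and Discussion

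**Conclusion.** Volume preservation alone does not identify the regimes in the model of [1]. Positive, invertible transition matrices identify them under arbitrary analytic mixing when at most three variances depend on the past. This fails at four, and without a bound on $r$ any positive transition matrices can be confused.

**Limitation.** The examples are exact constructions, and we make no claim about generic models. The mixing in Section 4 does not preserve volume, and its kernels do not satisfy the span condition of Corollary 1. We do not know whether either assumption, together with invertibility, can replace $r\le3$. If both models must have the same number of regimes, our smallest example with invertible matrices has $r=8$. The cases $4\le r\le7$ of that variant remain open.

## References

[1] X. Song, W. Yao, Y. Fan, X. Dong, G. Chen, J. C. Niebles, E. Xing, K. Zhang. Temporally disentangled representation learning under unknown nonstationarity. NeurIPS 2023. Revised version, arXiv:2310.18615.

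[2] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[3] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS 2020.

[4] P. Sorrenson, C. Rother, U. Köthe. Disentanglement by nonlinear ICA with general incompressible-flow networks. ICLR 2020.

[5] H. Hälvä, A. Hyvärinen. Hidden Markov nonlinear ICA. UAI 2020.

[6] E. Gassiat, A. Cleynen, S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 2016.

[7] C. Balsells-Rodas, Y. Wang, Y. Li. On the identifiability of switching dynamical systems. ICML 2024.

[8] C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

[9] C. Balsells-Rodas, Z. Xiang, X. Sumba, Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.

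[10] R. Hulsman, C. Balsells-Rodas, S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.

[11] Y. Hu, M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

[12] A. Higgins, K. Jochmans. Learning Markov processes with latent variables. *Econometric Theory*, 2025.

[13] L. C. G. Rogers, J. Pitman. Markov functions. *Annals of Probability*, 1981.

[14] J. Moser. On the volume elements on a manifold. *Transactions of the AMS*, 1965.

[15] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS 2022.

[16] Y. Colin de Verdière, J. Vey. Le lemme de Morse isochore. *Topology*, 1979.

[17] C. O'Cinneide. On non-uniqueness of representations of phase-type distributions. *Stochastic Models*, 1989.

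[18] H. Ito, S. Amari, K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory*, 1992.

[19] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.

[20] S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 1968.

## Appendix A: Identifiability

### A.1 Transport along Spheres

*Proof of Lemma 1.* Let $f=\mu_0-\mu_1$. We first find analytic functions $Y_i(u,\zeta)$ such that $X_i=u_iY_i$ satisfy

$$
\sum_iX_i=0,\qquad\sum_i\partial_{u_i}X_i=f.\tag{6}
$$

We prove this by induction on $m$, for every analytic $f$ with zero simplex averages, and suppress $\zeta$. If $m=1$, then $f=0$.

For $m\ge2$, put $\rho=u_2+\dots+u_m$. Let $\bar f(u_1,\rho)$ be the average of $f(u_1,\rho v)$ over probability vectors $v\in\mathbb R^{m-1}$. This function is analytic. The induction hypothesis, with $u_1$ as an extra parameter, solves (6) for $f-\bar f$. For $\bar f$, set

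$$
G(u_1,\rho)=-\int_0^1s^{m-2}\,\bar f\big(u_1+(1-s)\rho,\ s\rho\big)\,ds,\qquad X=G\cdot(\rho,-u_2,\dots,-u_m).
$$

The zero averages give $G(0,\rho)=0$ for $\rho>0$, and hence for all $\rho$. So $G/u_1$ is analytic, and $X$ has the required form. Its entries sum to zero. Since

$$
\rho^{m-1}G=-\int_0^\rho y^{m-2}\bar f(u_1+\rho-y,\,y)\,dy,
$$

we have $\operatorname{div}X=\rho^{2-m}(\partial_{u_1}-\partial_\rho)(\rho^{m-1}G)=\bar f$. This proves (6).

Let $W$ be the analytic vector field on $\mathbb R^{2m}$ whose $i$-th pair of entries is $\frac12Y_i\,(z_{2i-1},z_{2i})$. The derivative of $u_i$ along $W$ is $X_i$, so $W$ is tangent to spheres. Also $\operatorname{div}W=\sum_i(Y_i+u_i\partial_{u_i}Y_i)=f$.

Put $\mu_s=(1-s)\mu_0+s\mu_1$. The flow of $W/\mu_s$ stays on compact spheres, so it exists for $0\le s\le1$ and consists of analytic diffeomorphisms. The continuity equation $\partial_s\mu_s+\operatorname{div}W=0$ holds. Hence the time-one map pushes $\mu_0$ to $\mu_1$. ∎

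### A.2 Volume-Preserving Mixing

*Proof of Theorem 1.* For $z\in\mathbb R^8$ and nonzero $\lambda\in(-1,1)^4$, define

$$
S_\lambda(z)=e^{-(u_1+\dots+u_4)}\cosh(\lambda\cdot u).
$$

Up to normalization, this is a mixture of two distinct centered Gaussians, with precisions $1-\lambda_i$ and $1+\lambda_i$ on the $i$-th pair. The ratio of their weights is $\prod_i(1+\lambda_i)/(1-\lambda_i)$. Put $a=2p-1$ and $b=2q-1$, and choose

$$
\lambda=(a,0,b,-b),\qquad\hat\lambda=(a,-a,b,0).
$$

The weights are then $(p,1-p)$ and $(q,1-q)$.

*Step 1: superlevel sets have equal volumes.* Lebesgue measure in $z$ pushes to a multiple of Lebesgue measure on $\{u\ge0\}$. Condition on $\tau_1=u_1+u_2$ and $\tau_2=u_3+u_4$. Let $U,U'$ be uniform on $[0,1]$ and let $\varepsilon$ be a uniform sign, all independent. Then $\lambda\cdot u$ and $\hat\lambda\cdot u$ have the laws of

$$
a\tau_1U+\varepsilon b\tau_2U'\qquad\text{and}\qquad\varepsilon a\tau_1U+b\tau_2U'.
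$$

These have the same absolute value. Since $\cosh$ is even, $\{S_\lambda>y\}$ and $\{S_{\hat\lambda}>y\}$ have equal volume for every $y>0$.

*Step 2: make the level sets round.* Regard $\Psi=-\log S_\lambda$ as a function of $u\in\mathbb R^4$. It vanishes at $0$, and $\partial_i\Psi\ge1-|\lambda_i|>0$. Define

$$
v_i=\Psi(u_1,\dots,u_i,0,\dots,0)-\Psi(u_1,\dots,u_{i-1},0,\dots,0)=u_i\kappa_i(u).
$$

Each $\kappa_i$ is positive and analytic. The map $u\mapsto v$ is triangular with diagonal derivatives bounded below, so it is an analytic diffeomorphism of $\mathbb R^4$.

Multiplying the $i$-th coordinate pair by $\sqrt{\kappa_i}$ therefore defines an analytic diffeomorphism $k$ of $\mathbb R^8$, with $S_\lambda(z)=e^{-|k(z)|^2/2}$. It pushes Lebesgue measure to the density $\mu(v)=|\det(\partial u/\partial v)|$, which is positive and analytic in $v$. Define $\hat k$ and $\hat\mu$ in the same way.

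*Step 3: correct the volume.* By Step 1, $\mu$ and $\hat\mu$ give equal mass to every centered ball. They therefore satisfy the hypothesis of Lemma 1. Let $h$ be the resulting map, and put $g=\hat k^{-1}\circ h\circ k$. Then $g$ is analytic and volume-preserving, and $S_{\hat\lambda}\circ g=S_\lambda$.

In the first model, draw $z_t$ independently from the mixture $S_\lambda$ and mix by $g$. In the second, draw from $S_{\hat\lambda}$ and mix by the identity. The observed laws agree. If $q=1/2$, then $b=0$ and the last four coordinates can be omitted throughout. ∎

### A.3 Identifiability with at Most Three Variances

We use two published facts.

- Distinct Gaussian densities are linearly independent [20].
- (Ax [19].) Let $y_1,\dots,y_N$ be complex power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

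The next lemma is standard in differential algebra.

**Lemma 2.** *Let $\mathbb F$ be a field of quotients of analytic functions on a connected open set, containing $\mathbb R$ and closed under partial derivatives. Let $f_i$ be positive analytic functions whose logarithmic derivatives lie in $\mathbb F$. If $\sum_ia_if_i=0$ with $a_i\in\mathbb F$, then the sum vanishes over each class of the relation $f_i/f_j\in\mathbb F$.*

*Proof.* Otherwise there is a nontrivial $\mathbb F$-linear relation among class representatives. Take a shortest one and divide by its first term, obtaining $1+\sum_{i\ge2}g_i=0$. Every partial derivative of $g_i$ lies in $\mathbb Fg_i$. Differentiating gives a shorter relation, which must be trivial. So $g_2$ is constant, and the first two representatives lie in the same class, a contradiction. ∎

The number three enters only through the following lemma. Identity (3) shows that it fails for four factors.

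**Lemma 3.** *Distinct functions of the form*

$$
w=e^{R}\,(L_1L_2L_3)^{-1/2}
$$

*near $0\in\mathbb R^d$ are linearly independent, where $R$ is rational and regular at $0$, $R(0)=0$, and each $L_i$ is affine with $L_i(0)=1$.*

*Proof.* Restrict to a line through $0$ on which the functions remain distinct, with coordinate $t$. By Lemma 2 with $\mathbb F=\mathbb R(t)$, we may assume that their ratios are rational.

The exponential of a nonconstant rational function is not rational, so they share the same $R$. Their polynomials $L_1L_2L_3$ then agree up to squares of rational functions. We can thus write $L_1L_2L_3=BL^2$, with a common squarefree $B$ and $B(0)=L(0)=1$.

The degree is at most three, so $L=1-\gamma t$ for some real $\gamma$. The functions $1/(1-\gamma t)$ with distinct $\gamma$ are linearly independent. ∎

*Proof of Theorem 2.* Let $i$ range over the disjoint union of the two regime sets. Write $Q_i$ for the observed kernels, $D(x',x)=\operatorname{diag}(Q_i(x',x))$, and $M=A\oplus\hat A$.

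Fix a value of $x_1$ at which the two conditional laws of the future agree. For a history $H=(x_2,\dots,x_t)$ with $t\ge2$, let $\phi_c(H)$ be the joint density of $H$ and $\{c_{t+1}=c\}$ given $x_1$. Define $\hat\phi$ likewise. These row vectors are positive and analytic. With $\psi=(\phi,-\hat\phi)$ we have

$$
\psi(H,x)=\psi(H)\,D(x_t,x)\,M.\tag{7}
$$

Consider the subspace

$$
\mathcal W=\{f\in\mathbb R^{C+\hat C}:\ \psi(H)f=0\text{ for every history }H\}.
$$

Observational equivalence gives $\mathbf 1\in\mathcal W$. We show that $\mathcal W$ is large enough to pair off the regimes.

*Step 1: separate different responses to the past.* Put $i$ and $j$ in the same *class* if $\log(Q_i/Q_j)(x',x)$ is a function of $x'$ plus a function of $x$.

Fix the length of $H$. Let $\mathbb F$ be the field of quotients of finite sums $\sum_la_l(H)b_l(x)$ with analytic factors. Each $\log Q_i(x_t,x)$ is such a sum. We claim that $Q_i/Q_j\in\mathbb F$ exactly when $i$ and $j$ are in the same class.

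One direction is immediate. For the other, put $\ell=\log(Q_i/Q_j)$ and suppose $e^\ell=P_1/P_2$ for two finite sums as above. The finitely many functions of $x$ that occur in $\ell,P_1,P_2$ generate a field of finite transcendence degree over $\mathbb C$. For $H$ in the nonempty open set where $P_2(H,\cdot)\not\equiv0$, this field contains both

$$
y_H=\ell(H,\cdot)-\ell(H,0)\qquad\text{and}\qquad e^{y_H}.
$$

If $i$ and $j$ are in different classes, then $H\mapsto y_H(x)$ is a nonconstant analytic function for some $x$. It takes uncountably many values on that open set. So arbitrarily many of the $y_H$ are linearly independent over $\mathbb Q$, contradicting Ax's theorem. This proves the claim.

Now let $f\in\mathcal W$. By (7) and Lemma 2, every class $E$ satisfies

$$
\sum_{i\in E}\psi_i(H)\,(Mf)_i\,Q_i(x_t,x)=0.\tag{8}
$$

*Step 2: split each class into groups.* The function

$$
I(x',x)=\log\frac{Q_i(x',x)\,Q_i(0,0)}{Q_i(0,x)\,Q_i(x',0)}
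$$

is the same for all $i\in E$. Write it as $\theta(x')\cdot T(x)$, with finitely many linearly independent components $\theta_l$ (none if $I=0$). Normalization gives

$$
Q_i(x',x)=\frac{Q_i(0,x)\,e^{\theta(x')\cdot T(x)}}{w_i(\theta(x'))},\qquad w_i(\vartheta)=\int Q_i(0,x)\,e^{\vartheta\cdot T(x)}dx.\tag{9}
$$

Each component of $T$ is a linear combination of the functions $I(x',\cdot)$. In the latent coordinates of the model containing $i$, it is therefore affine plus a combination of squares $z_k^2$. Only coordinates whose variance in regime $i$ depends on the past contribute a square, and there are at most three of them.

For $z\sim\mathcal N(m,\sigma^2)$ and small $a$,

$$
\mathbb E\,e^{az^2+bz}=(1-2a\sigma^2)^{-1/2}\exp\frac{am^2+bm+b^2\sigma^2/2}{1-2a\sigma^2}.
$$

Hence every $w_i$ has the form in Lemma 3.

Put $i,j\in E$ in the same *group* if $w_i=w_j$ near $0$. These are moment generating functions, so they then agree everywhere. Let $\Pi_\Gamma$ be the coordinate projection onto a group $\Gamma$.

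Substitute (9) into (8), multiply by $e^{(\vartheta-\theta(x_t))\cdot T(x)}$ for small $\vartheta$, and integrate over $x$. This gives

$$
\sum_{i\in E}\frac{\psi_i(H)(Mf)_i}{w_i(\theta(x_t))}\,w_i(\vartheta)=0.
$$

By Lemma 3, the coefficients sum to zero within each group. The denominators agree within a group, so $\Pi_\Gamma Mf\in\mathcal W$.

Summing over all groups shows that $M\mathcal W\subseteq\mathcal W$. Since $M$ is invertible, we obtain

$$
M\mathcal W=\mathcal W,\qquad\Pi_\Gamma\mathcal W\subseteq\mathcal W.\tag{10}
$$

*Step 3: separate the kernels within a group.* For $f\in\mathcal W$, apply (7) to the vector $M^{-1}\Pi_\Gamma f$, which lies in $\mathcal W$ by (10). This gives $\psi(H)D(x_t,x)\Pi_\Gamma f=0$.

By (9), the ratio $Q_i(x_t,x)/Q_i(0,x)$ is the same for all $i\in\Gamma$. Dividing by it and summing over groups gives $D(0,x)f\in\mathcal W$ for every $x$.

So $\mathcal W$ contains $\mathbf 1$ and is invariant under all the diagonal matrices $\Pi_\Gamma$ and $D(0,x)$. By (9), two indices have equal entries in all these matrices exactly when their kernels coincide. Polynomial interpolation then shows that $\mathcal W$ contains the indicator of every set $\{j:Q_j=Q_i\}$.

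Because $\phi$ and $\hat\phi$ are positive, each such set meets both models. It contains at most one regime of each, since kernels within a model are distinct. Thus $C=\hat C$ and, after relabeling, $Q_c=\hat Q_c$ and $\phi=\hat\phi$.

*Step 4: recover the chain.* Equation (7) now gives, for each $d$,

$$
\sum_c\phi_c(H)\,Q_c(x_t,x)\,(A_{cd}-\hat A_{cd})=0.
$$

By analyticity, for almost every $x_t$ the densities $Q_c(x_t,\cdot)$ are images under $g$ of distinct Gaussians. They are then linearly independent, so $A=\hat A$.

Finally, let $\nu_c(x_1)$ be the joint density of $(c_1,x_1)$. The density of $(x_1,x_2)$ is $\sum_c(\nu(x_1)A)_c\,Q_c(x_1,x_2)$. The same independence gives $\nu A=\hat\nu A$ almost everywhere, and hence $\nu=\hat\nu$. ∎

### A.4 Identifiability of Latent Causal Processes

*Proof of Corollary 1.* By Theorem 2, the observed kernels agree. Jacobians cancel in their log-ratios. The span condition therefore expresses both $z_k$ and $z_k^2$ as sums of univariate quadratics in the coordinates of $\hat z=\hat g^{-1}(g(z))$.

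Comparing degrees shows that $z_k$ is affine in $\hat z$. Its square has no cross terms, so it involves only one coordinate. Invertibility makes the assignment of coordinates a permutation. ∎

**Volume preservation cannot replace invertibility.** This follows from the flow construction of [2, 15]. Choose five diagonal Gaussians on $\mathbb R^2$ that satisfy the span condition. Draw the regimes independently, and let $\mu$ be the mixture density. The flow of the bounded field $(\partial_2\mu,-\partial_1\mu)$ is analytic and preserves both area and $\mu$. It therefore leaves the observed law unchanged.

A volume-preserving map that is component-wise up to permutation must be affine. An affine map with bounded displacement is a translation, and no nonzero translation preserves $\mu$. For small positive times the flow is not the identity, so it entangles the coordinates.

**The examples are entangled.** In Theorem 1 with $q\notin\{p,1-p\}$, a map $g$ that was component-wise up to permutation would be affine. It would then preserve the mixture weights, which it does not.

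In Section 4, such a map would make $S$ a product of univariate functions, by (4). But $S$ is a positive combination of two distinct exponentials in the variable $u_1$ of the first block. Hence $\partial_{z_1}\partial_{z_2}\log S=z_1z_2\,\partial_{u_1}^2\log S\ne0$ whenever $z_1z_2\ne0$, so $S$ is not such a product.
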